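# Steepest Descent with a Monotone Line-Search Attains Complexity $O(\varepsilon^{-3/2})$ for Lipschitz Hessians on Riemannian Manifolds of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a deterministic line-search for the steepest descent method on an $n$-dimensional Riemannian manifold. It uses only function values and gradient norms along the search curves, and every step satisfies the Armijo condition. Suppose that the objective is bounded below and has a Lipschitz Hessian, with a known Lipschitz bound. With the exponential mapping, the method then finds a point of gradient norm at most $\varepsilon$ in $O(\varepsilon^{-3/2})$ steps, which is the order of the cubic regularization of Newton's method. The bound involves neither the size of the Hessian nor the curvature. Retractions of bounded acceleration are also allowed when the Hessian is bounded. The convergence is multistep quadratic at any accumulation point satisfying a Polyak–Łojasiewicz inequality. In $\mathbb R^n$, $n\ge2$, the order $\varepsilon^{-3/2}$ is optimal among all methods, with arbitrary directions, whose objective does not increase along the first half of each step. The upper bounds contain a constant depending on $n$, which is obtained by compactness and is not estimated.

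## 1 Introduction

A descent method on a Riemannian manifold chooses a tangent direction and then a step size along a retraction curve [1]. Fast convergence is usually sought through the direction. Newton and quasi-Newton directions, however, require the Hessian or a way of transporting vectors between tangent spaces. A step size is only a number and needs no transport. It is therefore natural to ask how much the line-search can achieve by itself.

Li, Huang, Ansari and Yao [2] extended to manifolds a line-search of Shi and Shen [3], in which a curvature model $B_k$ determines the trial step along an arbitrary descent direction. For directions satisfying an angle condition, such as the negative gradient, they proved global convergence and, under uniform convexity, an R-linear rate. Their superlinear and quadratic rates require the direction $-B_k^{-1}\operatorname{grad}f(x_k)$ and a model close to the Hessian.

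Complexity theory shows a similar division. Steepest descent reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-2})$ steps [4], and with the usual inexact line-searches this is essentially sharp, already in one variable [5]. For Lipschitz Hessians, cubic regularization needs only $O(\varepsilon^{-3/2})$ steps [6,7]. In fixed dimension, finite-difference versions of it attain the same order with gradients only [8], but they neither probe nor move along the gradient ray.

Between these orders lies the accelerated order $\varepsilon^{-7/4}$. Criscitiello and Boumal [9] obtained it on manifolds, up to logarithms, using momentum and curvature bounds. In Euclidean space, He and Jiang [10] recently attained it by step sizes alone, as did Liu, Zeng and Zhang [11] up to a logarithmic factor. Zhou [12] proved that no deterministic first-order method can improve it uniformly in the dimension. To our knowledge, $7/4$ is the best exponent known for steepest descent, even in a general fixed dimension.

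We show that, in each fixed dimension, the line-search alone gives the exponent $3/2$ and a multistep quadratic rate. We assume a Lipschitz Hessian and a retraction of bounded acceleration, together with a bounded Hessian unless the retraction is the exponential mapping. The local rate also needs a Polyak–Łojasiewicz inequality. The method is an instance of the line-search in [2], with steepest descent directions and scalar matrices $B_k$. Our constant $N(n)$ is not explicit and the analysis assumes exact arithmetic, so the result describes the power of line-searches and is not a practical recommendation.

The construction draws on three known ideas. Reciprocals of estimated eigenvalues serve as step sizes in [13,14]; see [15] for recent superlinear results. Nested patterns of short and long steps are used for problems with several scales in [16,17]. Exponents are recovered from a Hankel matrix in the methods of Prony and Pisarenko [18]. The difficulty here is that the eigenvalues are unknown, may have either sign and arbitrarily different sizes, and are observed only through scalars along a monotone trajectory. The main step is to bound the cost of learning them by a function of $n$ alone.

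Section 2 gives the assumptions and the method. Section 3 proves global convergence and the complexity bound. Section 4 treats the local rate and the lower bound.

## 2 Preliminaries

Let $M$ be a connected Riemannian manifold of dimension $n$, with distance $d$ and Levi-Civita connection $\nabla$. For a piecewise smooth curve $\gamma$, let $l(\gamma)$ be its length and $P_\gamma$ the parallel transport along it. A retraction is a smooth mapping $R:TM\to M$ with $R_x(0_x)=x$ and $\mathrm DR_x(0_x)=\mathrm{id}$. We consider
$$\min_{x\in M}f(x),$$
where $f$ is twice continuously differentiable and bounded below. We make two assumptions.

**(A1)** For every piecewise smooth curve $\gamma$ from $x$ to $y$,
$$\|P_\gamma^{-1}\operatorname{Hess}f(y)P_\gamma-\operatorname{Hess}f(x)\|\le\rho\,l(\gamma).$$

**(A2)** There are $a\ge0$ and $r_0\in\,]0,+\infty]$, with $ar_0\le1/32$, such that $\gamma(t)=R_x(t\eta)$ satisfies $\|\nabla_{\gamma'}\gamma'\|\le a\|\eta\|^2$ whenever $\|\eta\|\le r_0$ and $t\in[0,1]$. If $a>0$, then also $\|\operatorname{Hess}f\|\le L$ on $M$.

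When $a=0$, we read $ar_0=aL=0$. The method is given a number $\hat\rho>0$ with $\hat\rho\ge\rho+aL$, and the number $\bar\varepsilon=64\hat\rho r_0^2$.

**Remark 2.1** For $f\in C^3$, (A1) means $\|\nabla\operatorname{Hess}f\|\le\rho$. The exponential mapping of a complete manifold satisfies (A2) with $a=0$ and $r_0=\bar\varepsilon=+\infty$. On a compact manifold, both assumptions hold for every $f\in C^3$ and every retraction. Parallel transport is used only in the analysis.

**Lemma 2.1** *Let $\|\eta\|\le r_0$, $\gamma(t)=R_x(t\eta)$ for $t\in[0,1]$, $g=\operatorname{grad}f(x)$ and $H=\operatorname{Hess}f(x)$. Then $l(\gamma)\le2\|\eta\|$, and*
$$\|P_\gamma^{-1}\operatorname{grad}f(\gamma(1))-g-H\eta\|\le\hat\rho\|\eta\|^2,\tag{1}$$
$$\big|f(\gamma(1))-f(x)-\langle g,\eta\rangle-\tfrac12\langle H\eta,\eta\rangle\big|\le\hat\rho\|\eta\|^3+\tfrac a2\|g\|\|\eta\|^2.\tag{2}$$

*Proof* Let $v(t)$, $g(t)$ and $H(t)$ be the velocity, gradient and Hessian at $\gamma(t)$, transported back to $x$ along $\gamma$. By (A2), $\|v(t)-\eta\|\le at\|\eta\|^2$, so $\|v(t)\|\le2\|\eta\|$. Moreover, $g'(t)=H(t)v(t)$ and
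$$\|H(t)v(t)-H\eta\|\le(2\rho+aL)t\|\eta\|^2.$$
Hence $e(t)=g(t)-g-tH\eta$ satisfies $\|e(t)\|\le\hat\rho t^2\|\eta\|^2$, which gives (1). The derivative of $f\circ\gamma$ is $\langle g+tH\eta+e(t),v(t)\rangle$. It differs from $\langle g+tH\eta,\eta\rangle$ by at most $at\|g\|\|\eta\|^2+3\hat\rho t^2\|\eta\|^3$. Integration gives (2). □

### The Line-Search

Fix a finite tolerance $\varepsilon\in\,]0,\bar\varepsilon]$ and put $r=\frac18\sqrt{\varepsilon/\hat\rho}$, so that $r\le r_0$. Write $g_k=\operatorname{grad}f(x_k)$ and suppose that $\|g_k\|>\varepsilon$. Given a *proposal* $\beta\ge0$, compute
$$G_k=\frac{\|g_k\|}{\varepsilon},\qquad q_k=2G_k+\frac{2}{\varepsilon r}\Big(f\big(R_{x_k}(-rg_k/\|g_k\|)\big)-f(x_k)\Big),$$
and set
$$b_k=\max\{\beta,\tfrac23q_k,G_k\},\qquad\alpha_k=\frac r{\varepsilon b_k},\qquad x_{k+1}=R_{x_k}(-\alpha_kg_k).\tag{3}$$
The proposal is *accepted* if $b_k=\beta$, and *overruled* otherwise. A step is taken in both cases. It costs one gradient and two function values.

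**Lemma 2.2** *Let $\kappa_k=(r/\varepsilon)\langle\operatorname{Hess}f(x_k)g_k,g_k\rangle/\|g_k\|^2$. Then $|q_k-\kappa_k|\le G_k/16$, and*
$$f(x_k)-f(x_{k+1})\ge\frac18\alpha_k\|g_k\|^2=\frac{\varepsilon r}8\,\frac{G_k^2}{b_k}.\tag{4}$$

*Proof* Apply (2) to $\eta=-\ell rg_k/\|g_k\|$ with $0<\ell\le1$. Since $\hat\rho r^2=\varepsilon/64$, $ar\le1/32$ and $G_k>1$,
$$\Big|\frac{f(R_{x_k}(\eta))-f(x_k)}{\varepsilon r}+G_k\ell-\frac12\kappa_k\ell^2\Big|\le\frac{G_k\ell^2}{32}.$$
The case $\ell=1$ is the first assertion. For $\ell=G_k/b_k$ we have $q_k\ell\le\frac32G_k$. Therefore,
$$\frac{f(x_{k+1})-f(x_k)}{\varepsilon r}\le-G_k\ell+\frac12q_k\ell^2+\frac{G_k\ell^2}{16}\le-\frac3{16}G_k\ell,$$
which implies (4). □

**Remark 2.2** With $d_k=-g_k$ and $B_k=\alpha_k^{-1}\mathrm{id}$, the first trial step of the line-search in [2] is $\alpha_k$. By (4), that line-search accepts it whenever its parameter $\sigma$ is at most $1/4$.

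The proposals are read from words, that is, finite sequences of numbers. Given letters $\beta_1>\dots>\beta_s>1$ and an integer $m\ge1$, define
$$W_0=\emptyset,\qquad W_j=(W_{j-1}\,\beta_j)^m\,W_{j-1}\quad(1\le j\le s),\tag{5}$$
where products denote concatenation. The word $W_j$ has $(m+1)^j-1$ letters, all at least $\beta_j$. For $i\le j$, it begins and ends with a copy of $W_i$. In the word $W_s\,0$, each letter smaller than $\beta_j$ is therefore immediately preceded by a copy of $W_j$.

**Definition 2.1** Suppose that $m>2n$ and that all letters of the initial segment $W_j$ of $W_s$ have been proposed and accepted. Let $y_0,\dots,y_{2n}$ be the values of $G_k^2$ at the first $2n+1$ steps with the letter $\beta_j$. Put
$$Z_j(\lambda)=\prod_\beta(1-\lambda/\beta),$$
where $\beta$ runs through the word $\beta_jW_{j-1}$, with multiplicity. Choose a unit eigenvector $h$ for the smallest eigenvalue of the Hankel matrix $(y_{t+t'})_{t,t'=0}^n$, and let $p_h(z)=\sum_{t=0}^nh_tz^t$. The *fitted values* of $W_j$ are the numbers $\xi\in\,]1,\beta_j]$ such that $Z_j(\xi)^2$ is the real part of a root of $p_h$.

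Since $Z_j^2$ is strictly decreasing on $[0,\beta_j]$, there are at most $n$ fitted values.

**Algorithm 2.1** (Cycle with Tolerance $\varepsilon$)

**Step 1.** Given $x_0$, set $S:=\emptyset$ and $m:=1$.

**Step 2.** Begin round $m$. Let $\beta_1>\dots>\beta_s$ be the distinct numbers $\xi^{i/m}$ with $\xi\in S$ and $i\in\{1,\dots,m^2\}$. Form the words (5).

**Step 3.** Take steps (3), with proposals read successively from $W_s\,0$, up to and including the first overruled one. The last letter $0$ is always overruled.

**Step 4.** Add to $S$ the number $b_k$ of the overruled step. If $m>2n$,add also the fitted values of every initial segment $W_j$ that was accepted in full.

**Step 5.** Set $m:=m+1$ and return to Step 2.

The cycle is stopped at the first iterate $x_k$ for which
$$\|g_k\|\le\varepsilon,\qquad\text{or}\qquad k\ge1\ \text{ and }\ f(x_0)-f(x_k)\ge\varepsilon r/k.\tag{6}$$

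A prescribed tolerance can be avoided as follows.

**Algorithm 2.2** (Steepest Descent with Adaptive Tolerances)

**Step 1.** Begin a stage. Let $\Gamma$ be the smallest gradient norm at the iterates generated so far, including the starting point. If $\Gamma=0$, stop.

**Step 2.** From the current iterate, run a cycle with tolerance $\min\{\bar\varepsilon,\Gamma/2\}$.

**Step 3.** From the resulting iterate, run a cycle with tolerance $\min\{\bar\varepsilon,\Gamma^{5/4}\}$. Return to Step 1.

## 3 Global Convergence

The following proposition is the core of the paper.

**Proposition 3.1** *For every $n$ there is an integer $N=N(n)$ such that, under (A1) and (A2), every cycle on an $n$-dimensional manifold stops after at most $N$ steps. At its last iterate, either the gradient norm is at most $\varepsilon$, or $f$ has decreased by at least*
$$\frac{\varepsilon^{3/2}}{8N\sqrt{\hat\rho}}.\tag{7}$$

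*Proof* The second assertion follows from the first and (6). Suppose that the first is false. Then, for every integer $\nu\ge8$, there are $M$, $f$, $R$, $\hat\rho$, $\varepsilon$ and $x_0$ for which the cycle has not stopped after $\nu$ steps.

We will find an eigenvalue of the Hessian that causes infinitely many proposals to be overruled. Such an eigenvalue can never be estimated accurately by an element of $S$, and yet we will show that a fitted value does so. The proof has five parts.

**PART 1. A linear model.** In the $\nu$-th instance, (4) and (6) give
$$G_k>1\quad(k\le\nu),\qquad\sum_{k<\nu}G_k^2/b_k\le8/\nu\le1.\tag{8}$$
The $k$-th tangent step has norm $rG_k/b_k$. By Lemma 2.1, the path formed by the first $\nu$ retraction curves has length at most $2r$.

Transport $g_k/\varepsilon$ back to $x_0$ along this path, and call the result $u_k$. Thus $\|u_k\|=G_k$. Put $A=(r/\varepsilon)\operatorname{Hess}f(x_0)$. By (A1), the transported operator $(r/\varepsilon)\operatorname{Hess}f(x_k)$ is within $1/32$ of $A$. Hence (1), (8) and Lemma 2.2 yield, for $k<\nu$,
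$$u_{k+1}=(I-A/b_k)u_k+e_k,\qquad\|e_k\|\le G_k/b_k\le b_k^{-1/2},\tag{9}$$
$$\big|q_k-\langle Au_k,u_k\rangle/G_k^2\big|\le G_k.\tag{10}$$
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, and let $u_{k,i}$ be the coordinates of $u_k$ in an orthonormal eigenbasis.

The size of $S$ and the number of steps in the first $m$ rounds are bounded in terms of $m$ and $n$. These rounds therefore have finitely many possible combinatorial descriptions, recording the number and order of the letters, the overruled positions and the number of new elements of $S$. Pass to a diagonal subsequence along which, for each $m$, this description is eventually independent of $\nu$. The elements of $S$, the letters, and the quantities $b_k$, $u_k$ and $\lambda_i$ are then countably many sequences indexed by $\nu$. By a *stored number* we mean an element of $S$ in some round.

After a further diagonal extraction, each $\lambda_i$ has a limit in $[-\infty,+\infty]$. We may also assume that, whenever $\lambda_i\to+\infty$, the ratios
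$$\frac{\log\xi}{\log\lambda_i}\quad\text{and}\quad\frac{\log(2+|\lambda_j|)}{\log\lambda_i}\tag{11}$$
have limits in $[0,+\infty]$ for every stored number $\xi$ and every $j$.

From now on, limits and the symbols $o$ and $O$ refer to $\nu\to\infty$, with the round and the step fixed. Inequalities are understood for large $\nu$. The positive constants $c$ and $C$ do not depend on $\nu$.

By (8), $G_k^2=o(b_k)$ and $b_k\to\infty$. In particular, $b_k=\frac23q_k$ at every overruled step. By (3) and (10), every step satisfies
$$G_k^2\le b_k,\qquad\langle Au_k,u_k\rangle\le2b_kG_k^2.\tag{12}$$

**PART 2. The blocking eigenvalue of a round.** Let $k$ be the overruled step of a round, and write $b=b_k$ and $G=G_k$. By (10),
$$\sum_j\lambda_ju_{k,j}^2=\big(\tfrac32+o(1)\big)bG^2.\tag{13}$$
The indices with $\lambda_j<\frac54b$ contribute at most $\frac54bG^2$. Among the other indices, choose $i$ maximizing $\lambda_iu_{k,i}^2$. We say that $i$ *blocks* the round. After a last diagonal extraction, the blocking index of each round is eventually independent of $\nu$. We have
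$$\lambda_i\ge\tfrac54b\to\infty,\qquad\lambda_iu_{k,i}^2\ge\frac{bG^2}{5n}\to\infty.\tag{14}$$
Moreover,
$$|\lambda_j|u_{k,j}^2\le C\lambda_iu_{k,i}^2\qquad\text{for all }j.\tag{15}$$
For $\lambda_j\ge0$, this follows from the choice of $i$ and (14). For $\lambda_j<0$, it then follows because the sum (13) is positive.

The next round starts from $u_{k+1}$. Put $w=|u_{k+1,i}|$. Since $\lambda_i/b-1\ge\lambda_i/(5b)$, relations (9) and (14) give
$$w\ge c\,\frac{\lambda_i}b|u_{k,i}|\ge c'\,G\sqrt{\lambda_i/b}\ge c'\tag{16}$$
with another constant $c'>0$. By (9), (15) and (16), for all $j$,
$$|u_{k+1,j}|\le2G+\frac{|\lambda_j|}b|u_{k,j}|\le Cw\Big(1+\sqrt{|\lambda_j|/\lambda_i}\Big).\tag{17}$$

**PART 3. A captured eigenvalue blocks only finitely many rounds.** Call an eigenvalue $\lambda_i\to+\infty$ *captured* if there are a stored number $\xi$ and a constant $\theta>0$ such that
$$|\xi-\lambda_i|\le\lambda_i^{1-\theta}.$$
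Consider a round $m\ge1/\theta$ at whose start $\xi$ is already stored. Then $\xi=\beta_j$ for some $j$.

Take any fully accepted copy of $W_j$ in this round. Each of its letters $\beta$ satisfies $|1-\lambda_i/\beta|\le1$. Its $m$ letters equal to $\xi$ satisfy $|1-\lambda_i/\xi|\le2\lambda_i^{-\theta}$. At the first of these, the $i$-th coordinate has modulus at most $\xi^{1/2}$ by (12). Each error in (9) is at most $\xi^{-1/2}$. Hence, at the end of this copy, the modulus of the $i$-th coordinate is at most
$$(2\lambda_i^{-\theta})^m\xi^{1/2}+O(\xi^{-1/2})=O(\lambda_i^{-1/2}).\tag{18}$$

Suppose that $i$ blocks the round. By (14), the overruled letter is smaller than $b\le\frac45\lambda_i<\xi$. It is thus immediately preceded by a fully accepted copy of $W_j$. Then (18) gives $\lambda_iu_{k,i}^2=O(1)$, contrary to (14). This proves the claim.

Now let $i_*$ be the smallest index that blocks infinitely many rounds, and put $\lambda=\lambda_{i_*}$. Then $\lambda\to+\infty$, and $\lambda$ is not captured. All sufficiently late rounds are blocked by indices $i\ge i_*$. By (14), they have the following property:

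(P) The overruled step has $b_k\le\frac45\lambda$. In particular, every initial segment $W_j$ with $\beta_j\ge\lambda$ is accepted in full.

It remains to prove that $\lambda$ is captured.

**PART 4. Some stored number $\xi$ satisfies $\log\xi/\log\lambda\to\tau\in\,]0,+\infty[$.** Suppose not. Then, for each stored number and each nonzero letter, this ratio tends to $0$ or to $+\infty$.

Take a late round blocked by $i_*$. The value $b\le\lambda$ of its overruled step is stored, so $b=\lambda^{o(1)}$. By (16), $w\ge\lambda^{1/2-o(1)}$.

In the next round, let $\beta_1,\dots,\beta_j$ be the letters whose ratio tends to $+\infty$, allowing $j=0$. By (P), the initial segment $W_j$ is accepted. By (9), it changes the coordinate $i_*$ only by a factor $1+o(1)$ and an error $o(1)$. At the following step $k$, (12) therefore gives
$$b_k\ge G_k^2\ge\lambda^{1-o(1)}.$$
The letter of this step is $0$ or $\lambda^{o(1)}$, so it is overruled. Hence $b_k$ is stored, and $b_k\le\lambda$ by (P). Its ratio tends to $1$, a contradiction.

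**PART 5. The eigenvalue $\lambda$ is captured.** By the convergence of the ratios (11), there are a constant $\delta\in\,]0,1]$ and an index set $J\ni i_*$ such that
$$|\lambda_i|\le\lambda^{1+o(1)}\quad(i\in J),\qquad|\lambda_i|\ge\lambda^{1+\delta}\quad(i\notin J).$$
Put $\theta=\delta/(20n)$. By Part 4 and Step 2 of Algorithm 2.1, every sufficiently late round has a letter $\beta=\beta_j$ with
$$\lambda^{1+\theta}\le\beta\le\lambda^{1+2\theta}.\tag{19}$$
Fix such a round $m\ge2n+2+4/\delta$, which has property (P) and follows a round blocked by $i_*$. Let $w$ be the number in (16) for that preceding round.

The initial segment $W_j$ is accepted in full. Write $Z=Z_j$, and let $v_0,\dots,v_{m-1}$ be the vectors $u_k$ at its $m$ steps with the letter $\beta$. Thus $y_t=\|v_t\|^2$ for $t\le2n$. All letters in this segment are at least $\beta$, so all errors in (9) are at most $\beta^{-1/2}$. We estimate three groups of coordinates.

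*Coordinates in $J$.* Here $|\lambda_i|=o(\beta)$, so every factor in (9) is $1+o(1)$. Using (16) and (17), we obtain
$$v_{t,i}=Z(\lambda_i)^tv_{0,i}+O(\beta^{-1/2}),\qquad|v_{0,i}|\le w\lambda^{o(1)},\qquad|v_{0,i_*}|=(1+o(1))w.\tag{20}$$

*Coordinates outside $J$ with $\lambda_i<0$.* Every factor in (9) is at least $1$, and the factor of the letter $\beta$ exceeds $|\lambda_i|/\beta\ge\lambda^{\delta/2}$. Therefore,
$$|v_{t,i}|\le\frac\beta{|\lambda_i|}\big(|v_{t+1,i}|+C\beta^{-1/2}\big).$$
By (12), $|v_{m-1,i}|\le\beta^{1/2}$. Iterating backwards gives
$$|v_{t,i}|\le\Big(\frac\beta{|\lambda_i|}\Big)^{m-1-t}\beta^{1/2}+O\Big(\frac{\beta^{1/2}}{|\lambda_i|}\Big).$$
For $t\le2n$, we have $(|\lambda_i|/\beta)^{m-2-t}\ge\lambda^2\ge\beta$ by the choice of $m$. Hence $|v_{t,i}|=O(\beta^{1/2}/|\lambda_i|)$, and
$$|\lambda_i|v_{t,i}^2=o(1)\qquad(t\le2n).\tag{21}$$

*Coordinates outside $J$ with $\lambda_i>0$.* By (12), $\langle Av_t,v_t\rangle\le2\beta\|v_t\|^2$. The contribution of $J$ to the left side is at least $-\beta\|v_t\|^2$, and that of the preceding group is $o(1)$. Since $\|v_t\|>1$,
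$$\sum_{i\notin J,\ \lambda_i>0}\lambda_iv_{t,i}^2\le4\beta\|v_t\|^2\qquad(t\le2n).\tag{22}$$

It follows from (21) and (22) that
$$\sum_{i\notin J}v_{t,i}^2=O(\lambda^{-\delta/2})\|v_t\|^2\qquad(t\le2n).$$
With (20), this gives $\|v_t\|^2\le w^2\lambda^{o(1)}$. Recall that $w\ge c'$ and $\beta^{-1/2}\le\lambda^{-\delta/2}$. Writing $z_i=Z(\lambda_i)^2$, we conclude that
$$y_t=\sum_{i\in J}v_{0,i}^2z_i^t+O(w^2\lambda^{-\delta/3}),\qquad t=0,\dots,2n.$$
Consequently, uniformly over unit vectors $h\in\mathbb R^{n+1}$,
$$\sum_{t,t'=0}^nh_th_{t'}y_{t+t'}=\sum_{i\in J}v_{0,i}^2\,p_h(z_i)^2+O(w^2\lambda^{-\delta/3}).$$
Since $|J|\le n$, some unit vector makes the sum on the right vanish. The eigenvector in Definition 2.1 minimizes the left side. By (20), its polynomial satisfies
$$|p_h(z_{i_*})|=O(\lambda^{-\delta/6}).\tag{23}$$

In particular, $p_h$ is not constant. Let $\zeta_1,\dots,\zeta_{n'}$, with $n'\le n$, be its complex roots. Then $1\le\sum_t|h_t|\le|h_{n'}|\prod_l(1+|\zeta_l|)$, and so
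$$|p_h(z_{i_*})|\ge\prod_{l=1}^{n'}\frac{|z_{i_*}-\zeta_l|}{1+|\zeta_l|}.$$
As $0\le z_{i_*}\le1$, relation (23) gives a root $\zeta$ with
$$|\operatorname{Re}\zeta-z_{i_*}|=O(\lambda^{-\delta/(6n)})=o(\lambda^{-3\theta}).$$

On $[0,2\lambda]$, all factors of $Z$ are $1-o(1)$, and hence $-(Z^2)'\ge1/\beta$. By (19), the image of $[\lambda-\lambda^{1-\theta},\lambda+\lambda^{1-\theta}]$ under $Z^2$ contains all points within $\lambda^{-3\theta}$ of $z_{i_*}$. Thus it contains $\operatorname{Re}\zeta$.

It follows that $W_j$ has a fitted value $\xi$ with $|\xi-\lambda|\le\lambda^{1-\theta}$. This value is stored at the end of the round, so $\lambda$ is captured. This contradicts Part 3 and completes the proof. □

**Theorem 3.1** *Assume (A1) and (A2). Let $0<\varepsilon\le\bar\varepsilon$, $\Delta=f(x_0)-\inf f$ and $N=N(n)$.*

(a) *Repeated cycles with tolerance $\varepsilon$ reach an iterate with $\|\operatorname{grad}f(x_k)\|\le\varepsilon$ within*
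$$N+8N^2\,\Delta\sqrt{\hat\rho}\;\varepsilon^{-3/2}$$
*steps.*

(b) *Algorithm 2.2 reaches such an iterate within*
$$2N\Big(1+\log_2\max\Big\{1,\frac{\|g_0\|}\varepsilon\Big\}\Big)+46N^2\,\Delta\sqrt{\hat\rho}\;\varepsilon^{-3/2}$$
*steps. In particular, it either stops at a stationary point or satisfies $\liminf_k\|g_k\|=0$.*

*Proof* In (a), every cycle except the last decreases $f$ by at least (7), and every cycle has at most $N$ steps.

For (b), consider a stage that begins with $\Gamma>\varepsilon$. Its first cycle has tolerance at least $\varepsilon/2$. By Proposition 3.1, this cycle either halves $\Gamma$ or decreases $f$ by at least $\varepsilon^{3/2}/(23N\sqrt{\hat\rho})$. The first alternative occurs at most $1+\log_2\max\{1,\|g_0\|/\varepsilon\}$ times. The second occurs at most $23N\Delta\sqrt{\hat\rho}\,\varepsilon^{-3/2}$ times. Each stage has at most $2N$ steps, and (b) follows. □

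**Remark 3.1** For the exponential mapping, one may take $\hat\rho=\rho$ if $\rho>0$. Then (a) is the bound of cubic regularization [6], up to a factor depending only on $n$. It does not involve a Lipschitz constant of the gradient, a condition number or the curvature of $M$. Some dependence on $n$ is unavoidable for deterministic first-order methods, by [12].

## 4 Convergence Rate

We first show that Algorithm 2.2 converges multistep quadratically. The hypothesis below holds at every local minimizer with a positive definite Hessian. It also allows minimizers that are not isolated.

**Theorem 4.1** *Assume (A1) and (A2), and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.2. Suppose that it has an accumulation point $x^*$ and that, for some $\mu>0$,*
$$\|\operatorname{grad}f(x)\|^2\ge2\mu\big(f(x)-f(x^*)\big)\tag{24}$$
*on a neighborhood of $x^*$. Then $x_k\to x^*$, $\operatorname{grad}f(x^*)=0$, and*
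$$d(x_{k+10N},x^*)\le d(x_k,x^*)^2$$
*for all sufficiently large $k$, where $N=N(n)$.*

*Proof* Convergence follows by the length argument of [19]. By (4), $\Delta_k=f(x_k)-f(x^*)$ decreases strictly to $0$. Whenever (24) holds at $x_k$, Lemma 2.1 and (4) give
$$d(x_k,x_{k+1})\le2\alpha_k\|g_k\|\le\frac{16(\Delta_k-\Delta_{k+1})}{\|g_k\|}\le\frac{32}{\sqrt{2\mu}}\Big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\Big).$$
Start from an iterate sufficiently close to $x^*$ and sum these inequalities. All later iterates remain in the neighborhood and form a Cauchy sequence. Hence $x_k\to x^*$ and, for large $k$,
$$d(x_k,x^*)\le32\sqrt{\Delta_k/(2\mu)}.\tag{25}$$
Theorem 3.1(b) shows that $x^*$ is stationary.

Let stage $j$ begin at the index $k_j$, with $\Gamma=\Gamma_j$. Then $k_{j+1}-k_j\le2N$ and $\Gamma_j\to0$. For large $j$, the value $\Gamma_j$ is attained at an iterate where (24) holds. Since $f$ decreases,
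$$\Delta_k\le\frac{\Gamma_j^2}{2\mu}\qquad(k\ge k_j).\tag{26}$$
For large $j$, the second cycle of stage $j$ has tolerance $\Gamma_j^{5/4}$. The corresponding decrease (7) is $\Gamma_j^{15/8}/(8N\sqrt{\hat\rho})$, which exceeds the bound in (26). The cycle must therefore end by the gradient test, and so $\Gamma_{j+1}\le\Gamma_j^{5/4}$.

Given a large $k$, choose the first $j$ with $k_j\ge k$. Then $\Gamma_j\le\|g_k\|$ and $k_{j+4}\le k+10N$. By (25) and (26),
$$d(x_{k+10N},x^*)\le\frac{16}\mu\,\Gamma_{j+4}\le\frac{16}\mu\,\|g_k\|^{(5/4)^4}.$$
Finally, $\|g_k\|=O(d(x_k,x^*))$ and $(5/4)^4>2$. This completes the proof. □

The next theorem shows that better directions cannot improve the order in Theorem 3.1, as long as the steps descend in the following sense. A step from $x$ to $x'$ in $\mathbb R^n$ is *locally descending* if $t\mapsto f(x+t(x'-x))$ is nonincreasing on $[0,\frac12]$. No restriction is placed on its direction or on the information used to choose it.

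**Theorem 4.2** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, and let $\rho,\Delta,\varepsilon>0$ satisfy $\Delta\sqrt\rho\,\varepsilon^{-3/2}\ge C$. Then there is a smooth function $f$ on $\mathbb R^n$, with $\rho$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$, such that every sequence of locally descending steps from $x_0=0$ satisfies*
$$\|\operatorname{grad}f(x_k)\|>\varepsilon\qquad\text{for all }k\le c\,\Delta\sqrt\rho\,\varepsilon^{-3/2}.$$

*Proof* Fix a smooth function $\chi$ with $0\le\chi'\le1$, such that $\chi(z)=z$ for $z\le0$ and $\chi$ is constant for $z\ge1$. For $T>0$, define
$$F(y,z)=-\chi(z-T)+80\pi\sin(y-\sin z).$$
Its Hessian has a Lipschitz constant $C_0$ independent of $T$, and $F(0,0)-\inf F\le T+1+80\pi$. For $z\le T$, we have $F_z+F_y\cos z=-1$. Hence $\|\operatorname{grad}F\|\ge1/\sqrt2$ there.

Consider a segment along which $F$ is nonincreasing and $z$ increases by $h>0$. Parametrize it by $z$, so that $y$ is affine, and put $u=y-\sin z$ and $\psi=\sin u$. Then $80\pi\psi'\le1$. Since $|\psi|\le1$, the total variation of $\psi$ is at most $2+h/(40\pi)$.

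On the other hand, every interval of length $2\pi$ contains three points $z_1$, $z_1\pm\pi/2$ with $|\sin z_1|=1$. At these points,
$$|u(z_1-\pi/2)-2u(z_1)+u(z_1+\pi/2)|=2.$$
Thus $u$ covers an interval of length $1$. The sine has oscillation at least $1/10$ on every such interval. Comparing the two estimates of the variation gives
$$\frac1{10}\Big(\frac h{2\pi}-1\Big)\le2+\frac h{40\pi},$$
that is, $h\le84\pi$. A locally descending step therefore increases $z$ by at most $168\pi$. The first $\lfloor T/(168\pi)\rfloor$ steps from the origin remain in the region $z\le T$.

Now put $s=\sqrt{2C_0\varepsilon/\rho}$, and let $f(x)=2\varepsilon sF(x^{(1)}/s,x^{(2)}/s)$, where $x^{(1)},x^{(2)}$ are the first two coordinates of $x$. Choose $T$ by $2\varepsilon s(T+1+80\pi)=\Delta$. The Hessian of $f$ is $\rho$-Lipschitz, and $\|\operatorname{grad}f\|\ge\sqrt2\,\varepsilon$ where $x^{(2)}\le sT$. If $C$ is large enough, then $T\ge\Delta/(4\varepsilon s)$. The result follows. □

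**Remark 4.1** In $\mathbb R^n$ with $R_x(\eta)=x+\eta$, the steps (3) are locally descending. Indeed, (1), (3) and Lemma 2.2 give, for $0\le t\le\alpha_k/2$,
$$\frac{\mathrm d}{\mathrm dt}f(x_k-tg_k)\le-\|g_k\|^2\Big(1-\frac34-\frac1{32}-\frac1{256}\Big)<0.$$
Hence, for each fixed $n\ge2$, the optimal worst-case number of locally descending steps has the order $\Delta\sqrt\rho\,\varepsilon^{-3/2}$ when this quantity is large. Steepest descent attains it.

## 5 Conclusions

Under (A1) and (A2), a monotone line-search gives steepest descent the complexity $O(\varepsilon^{-3/2})$ in every fixed dimension. At accumulation points satisfying a Polyak–Łojasiewicz inequality, it also gives multistep quadratic convergence. Only scalars observed along the search curves are needed. In Euclidean dimension at least two, no other choice of directions improves this complexity order for locally descending steps.

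The proof gives no estimate of $N(n)$, and the words (5) are very long. It remains open how the best possible constant grows with $n$, and whether a practical rule can interpolate between this bound and the dimension-free order $\varepsilon^{-7/4}$.
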